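\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\pidata}{\pi_{\mathrm{data}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Eord}{\mathrm{Err}_{\mathrm{ord}}}
\newcommand{\Eind}{\mathrm{Err}_{\mathrm{ind}}}
\newcommand{\Gap}{\mathrm{SubOpt}}
\newcommand{\cost}{\mathrm{Cal}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fs}{f^\star}
\DeclareMathOperator*{\argmin}{argmin}
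\DeclareMathOperator*{\argmax}{argmax}

\title{\textbf{Direct Preference Optimization with Uncalibrated Ratings:\\
Minimax Rates from Order Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings can make preference optimization far more sample efficient. However, the guarantee of Viano et al.\ (2026) shows a gain only when rating gaps are numerically close to the latent Bradley--Terry reward gaps. We show that the \emph{order} of the rating gaps is enough, and we determine the minimax rate. Consider $N$ pairs, reward range $R$, a policy class of log-size $d$, single-policy concentrability $C$, and an error $\Eord$ measured after the best monotone rescaling of the gaps. In the worst case over reference policies and regularization levels, the optimal suboptimality is
\[
\min\Big\{\sqrt{Ce^Rd/N},\ \ \sqrt{C\,\Eord}+R\sqrt{Cd/N}+(Ce^R/N)^{1/3}\Big\}
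\]
up to universal constants, whenever this quantity is at most one. Correctly ordered gaps therefore separate the exponential factor from the size of the class. We also settle the rate under the original numerical error, and attain it without knowing that error. Finally, we give an algorithm for individual ratings and prove that they can be exponentially more useful than their gaps.
\end{abstract}

\section{Introduction}

A preference label says which of two responses is better, and a rating gap says by how much. Viano et al.~\cite{viano} add rating gaps to Direct Preference Optimization (DPO)~\cite{dpo}. Their main theorem \cite[Theorem 4.3]{viano} bounds the suboptimality of the resulting algorithm, RDPO, by
\begin{equation}\label{eq:source}
O\Big(\sqrt{C^{\max}\min\{R^2e^{4R}d/N,\ \Err\}}\Big).
\end{equation}
Here $C^{\max}$ is the all-policy concentrability and $\Err$ is the mean squared difference between rating gaps and reward gaps. RDPO must be tuned with the value of $\Err$.

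The quantity $\Err$ is small only if the rater reports on the log-odds scale of the Bradley--Terry model. A judge who scores responses from one to ten has no reason to do so. Even a flawless rater who reports twice the true reward typically has $\Err$ of constant order, and then \eqref{eq:source} promises no gain at high accuracy. In this paper, we take only the order of the gaps from the ratings, and we learn the scale from the preferences.

\textbf{Theoretical Contributions.}
\begin{enumerate}
\item \emph{Acceleration from order alone.} Suppose that reward gaps are an unknown nondecreasing function of rating gaps. At constant confidence, the number of pairs needed for a small suboptimality $\epsilon$ is
\begin{equation}\label{eq:sc}
\Theta\Big(\frac{C}{\epsilon^2}\big(R^2d+e^R\min\{d,1/\epsilon\}\big)\Big).
\end{equation}
For such ratings, \eqref{eq:source} in general gives only $O(C^{\max}R^2e^{4R}d/\epsilon^2)$. Our upper and lower bounds also match when the order is imperfect (Theorems~\ref{thm:main} and~\ref{thm:lower}).
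\item \emph{The sharp form of \eqref{eq:source}.} In terms of $\Err$, the minimax rate is $\sqrt{C\min\{e^Rd/N,\ \Err+R^2d/N\}}$. We attain it under single-policy concentrability, without knowing $\Err$ or the data policy.
\item \emph{Individual ratings.} Viano et al.\ ask for principled algorithms that exploit the two ratings rather than their difference. We give one (Theorem~\ref{thm:dict} and Corollary~\ref{cor:ind}). On some problems, every algorithm that sees only gaps needs $\Omega(e^R/R^2)$ times as many pairs.
\end{enumerate}

\textbf{Paper Organization.} Sections~\ref{sec:prelim} and~\ref{sec:alg} describe the problem and the algorithms. Section~\ref{sec:theory} states the guarantees and the lower bounds, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Prompts and responses lie in finite sets, and prompts have law $\nu_0$. For a reward $r$, a reference policy $\piref$ and $\beta>0$, let
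\[
J_\beta(\pi;r)=\langle\pi,r\rangle-\beta\,\E_{x\sim\nu_0}\KL\big(\pi(\cdot|x)\,\|\,\piref(\cdot|x)\big),
\qquad
\langle\pi,r\rangle=\E_{x\sim\nu_0}\sum_a\pi(a|x)r(x,a).
\]
The maximizer is $\pi_r\propto\piref\, e^{r/\beta}$. For the latent reward $r^\star$, put $\pi^\star=\pi_{r^\star}$ and
\[
\Gap(\pi)=J_\beta(\pi^\star;r^\star)-J_\beta(\pi;r^\star)=\beta\,\E_x\KL\big(\pi(\cdot|x)\,\|\,\pi^\star(\cdot|x)\big).
\]
As in DPO, we identify a finite policy class $\Pi=\{\pi_r:r\in\cR\}$ with a reward class $\cR$ of the same size, whose members take values in $[0,R]$.

For $w=(x,a,a')$, write $\Delta_r(w)=r(x,a)-r(x,a')$ and $\fs=\Delta_{r^\star}$. The data are $(w_i,z_i,g_i)_{i\le N}$. Here $z_i=1$ if $a_i$ is preferred to $a_i'$ and $z_i=0$ otherwise, and $g_i$ is the rating of $a_i$ minus that of $a'_i$. The DPO loss is
\[
\cL(r)=-\sum_i\log\sigma\big((2z_i-1)\Delta_r(w_i)\big),\qquad \sigma(u)=1/(1+e^{-u}).
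\]

\paragraph{Notation.} Fix $\delta\in(0,1)$ and put
\[
\kappa=e^R,\qquad d=\log(16|\Pi|/\delta),\qquad \ell=\log(16/\delta).
\]
The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\mathrm{clip}$ is the projection onto $[-R,R]$. We identify a function of $w$ with its vector of values on the sample. For $v\in\mathbb R^N$ and $C\ge1$, let $\|v\|_N^2=\frac1N\sum_iv_i^2$ and
\[
\|v\|_C=\min_{t\ge0}\big\{t+\sqrt C\,\|(|v|-t)_+\|_N\big\}
=\min_{u\in\mathbb R^N}\big\{\|u\|_\infty+\sqrt C\,\|v-u\|_N\big\}.
\]
The second expression shows that $\|\cdot\|_C$ is a norm and that $\|v\|_C\le\sqrt C\|v\|_N$. This norm charges no coverage factor for errors that are uniformly small. Finally, $\cG$ denotes all the data except the labels $z_i$.

\section{Algorithms for Alignment with Uncalibrated Ratings}\label{sec:alg}

\subsection{Calibrated RDPO (C-RDPO)}

The algorithm takes a coverage level $C\ge1$ and an optional upper bound $\bar E$ on $\Err$. The choice $\bar E=\infty$ is always allowed.
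\begin{enumerate}
\item \textbf{Calibrate.} Sort the sample so that $g_1\le\dots\le g_N$, breaking ties by the original index. Let $\hat p$ be the Euclidean projection of $(z_1,\dots,z_N)$ onto the nondecreasing sequences. The \emph{isotonic targets} are $y_i=\mathrm{clip}(\sigma^{-1}(\hat p_i))$.
\item \textbf{Fit.} Choose $\tilde r\in\argmin_{r\in\cV}\|\Delta_r-y\|_C$, where
\[
\cV=\Big\{r\in\cR:\ \cL(r)\le\min_{\cR}\cL+d,\quad \|\Delta_r-\mathrm{clip}(g)\|_N^2\le2\bar E+4R^2d/N\Big\}.
\]
If $\cV$ is empty, choose any $\tilde r\in\cR$.
\item \textbf{Return} either the plug-in policy $\pi_{\tilde r}$ or the pessimistic policy
\[
\piout\in\argmax_{\pi\in\Pi}\ \min_{r\in\cR}\big\{\hat G(\pi;r)+3\|\Delta_r-\Delta_{\tilde r}\|_C\big\},
\]
where
\[
\hat G(\pi;r)=\frac1N\sum_i\Big[\sum_a\pi(a|x_i)r(x_i,a)-r(x_i,a_i')-\beta\KL\big(\pi(\cdot|x_i)\,\|\,\piref(\cdot|x_i)\big)\Big].
\]
\end{enumerate}
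Step 1 uses only the order of the gaps and takes time $O(N\log N)$. A learner who trusts the numerical scale can instead use the \emph{least-squares targets} $y=\Delta_{r'}$, where $r'\in\argmin_{r\in\cR}\|\Delta_r-g\|_N$.

\subsection{Dictionary-based RDPO (D-RDPO)}

Other ways of reading the ratings require only a different Step 1. A \emph{dictionary} is a finite list $\cH$ of vectors in $[-R,R]^N$, together with code lengths $L(h)$ satisfying $\sum_he^{-L(h)}\le1$. Both may depend arbitrarily on $\cG$, including the individual ratings if they are observed. Put $\lambda=1/(256\kappa)$ and
\[
t_h=\sqrt{\frac{C\kappa(L(h)+\ell)}{N}},\qquad
T(u,v;z)=(v-u)(1+|v-u|)\,\frac{z-\sigma(\frac{u+v}2)}{\sigma'(\frac{u+v}2)}.
\]
The evidence for $h'$ against $h$ is
\[
U(h,h')=\lambda\sum_iT(h_i,h'_i;z_i)\,\one\{|h_i-h_i'|>4\max(t_h,t_{h'})\}+2L(h)-2L(h').
\]
D-RDPO takes $y\in\argmin_{h\in\cH}\max_{h'\in\cH}U(h,h')$ and then runs Steps 2 and 3.

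\section{Theoretical Results}\label{sec:theory}

We make two assumptions throughout.

\begin{assumption}
The data points are i.i.d. The prompt has law $\nu_0$, and the two responses are drawn independently from an unknown policy $\pidata$ that is positive wherever $\piref$ is. Given $w$, the label $z$ is Bernoulli with mean $\sigma(\fs(w))$ and is independent of the ratings.
\end{assumption}

The independence is automatic when $g=\Delta_{\hat r}(w)$ for a fixed rating function $\hat r$.

\begin{assumption}
We have $R\ge1$ and $r^\star\in\cR$.
\end{assumption}

Let $C^\pi=\E_x\sum_a\pi(a|x)^2/\pidata(a|x)$, $C^\star=C^{\pi^\star}$ and $C^{\max}=\max_{\pi\in\Pi}C^\pi$. Let $C^\infty$ be the largest ratio $\pi(a|x)/\pidata(a|x)$ over $\pi\in\Pi$ and $(x,a)$. The numerical error of \cite{viano} and our \emph{ordinal error} are
\[
\Err=\E(g-\fs)^2,\qquad
\Eord=\inf_{\psi}\E\,\Phi\big(\psi(g)-\fs\big),\qquad
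\Phi(u)=\min\{e^u+e^{-u}-2,\ \kappa\}.
\]
The infimum is over all nondecreasing $\psi:\mathbb R\to[-R,R]$, with no smoothness condition. Thus $\Eord$ is invariant under strictly increasing transformations of $g$. For $|u|\le1$ we have $u^2\le\Phi(u)\le2u^2$. Large residuals are charged more than their square, and Theorem~\ref{thm:lower}(d) shows that the square would not suffice.

\subsection{Theoretical Guarantees for C-RDPO}

\begin{theorem}\label{thm:main}
Run C-RDPO with any $\beta>0$, $C\ge1$ and $\bar E\in[\Err,\infty]$. Put
\[
\rho=R\sqrt{Cd/N}+\min\Big\{\sqrt{C\kappa d/N},\ \sqrt{C\bar E},\ \cost\Big\},
\]
where $\cost$ depends on the targets.
\begin{enumerate}
\item[(a)] For isotonic targets,
\[
\cost=\sqrt{C\,\Eord}+\theta+\theta^{3/2},\qquad\theta=(C\kappa\ell/N)^{1/3}.
\]
\item[(b)] For least-squares targets, suppose that $|\E[g|w]|\le R$ and that, given $w$, the noise $g-\E[g|w]$ is sub-Gaussian with variance proxy $\mathbb V$. Then
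\[
\cost=\sqrt{C\,\E(\E[g|w]-\fs)^2}+\sqrt{C\,\mathbb Vd/N}.
\]
\end{enumerate}
In either case, the following hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] if $C^\star\le C$, then $\Gap(\piout)\lesssim\rho$;
\item[(ii)] $\Gap(\pi_{\tilde r})\lesssim(1+\sqrt{C^{\max}/C})\,\rho$;
\item[(iii)] $\Gap(\pi_{\tilde r})\lesssim(1+C^\infty/C)\,\rho^2/\beta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Acceleration.} In (a), the calibration cost $\theta$ does not involve $|\Pi|$. When $\Eord=0$, part (i) gives the upper bound in \eqref{eq:sc}, however large $\Err$ is. If moreover $d\ge e^R/\epsilon$, then $O(CR^2d/\epsilon^2)$ pairs suffice. By Theorem~\ref{thm:lower}(b), this many are needed even when the rating gaps are exact.

\paragraph{Robustness.} Since $R^2\le\kappa$, we always have $\rho\le2\sqrt{C\kappa d/N}$. This requires no knowledge of the quality of the ratings.

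\paragraph{Comparison with RDPO.} Give C-RDPO the value $\bar E=\Err$ that RDPO uses, and take $C=1$. Part (ii) then yields
\begin{equation}\label{eq:recover}
\Gap(\pi_{\tilde r})\lesssim\sqrt{C^{\max}\big(R^2d/N+\min\{e^Rd/N,\ \Err\}\big)}
\end{equation}
simultaneously with the ordinal bound. For deterministic ratings, least-squares targets fitted to $\mathrm{clip}(g)$ give \eqref{eq:recover} with $\bar E=\infty$, so $\Err$ need not be known. Both statements hold at any prescribed $\beta$, whereas the regularization level in \eqref{eq:source} is tied to the tuning.

The term $R^2d/N$ is necessary when ratings are seen only on the sample. The analysis of RDPO has more information: its feasible set is defined through the values of $\hat r$ at all prompts and responses, and its proof takes $\hat r\in\cR$. With that information the term disappears. If $\Err\ge R^2d/N$, it is absorbed in \eqref{eq:recover}. Otherwise one returns $\pi_{\hat r}$, whose suboptimality is at most $2\sqrt{C^{\max}\Err}$ by \eqref{eq:jeff} and Cauchy--Schwarz. Hence we recover \eqref{eq:source} in full, with $e^R$ in place of $R^2e^{4R}$.

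Part (i) replaces $C^{\max}$ by an upper bound on $C^\star$. The corresponding result in \cite[Theorem C.2]{viano} needs $\pidata=\piref$ and the values of both $C^\star$ and $\Err$. Part (b) also recovers the rate of \cite[Theorem 4.4]{viano} for noisy ratings, without Gaussian noise or knowledge of $\mathbb V$, and it allows bias.

\subsection{Theoretical Guarantees for D-RDPO}

In the next bound, $e^R$ multiplies only the length of a description of the reward gaps \emph{given the ratings}.

\begin{theorem}\label{thm:dict}
For any dictionary, D-RDPO satisfies conclusions (i)--(iii) of Theorem~\ref{thm:main} with probability at least $1-\delta$, where
\[
\cost=\min_{h\in\cH}\big\{t_h+\sqrt{C\,A(h)}\big\},\qquad
A(h)=\frac1N\sum_i\Phi(h_i-\fs_i)\,\one\{|h_i-\fs_i|>t_h\}.
\]
\end{theorem}

Suppose now that the individual ratings $o,o'$ of $a,a'$ are observed. For nondecreasing $\phi:\mathbb R\to[0,R]$, put
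\[
\chi_\phi=\phi(o)-\phi(o')-\fs,\qquad \Eind=\inf_\phi\E\,\Phi(\chi_\phi).
\]

\begin{corollary}\label{cor:ind}
Let $\Lambda=\log(16N/\delta)$ and $\vartheta=(\kappa R\Lambda/N)^{1/3}$, and assume $N\ge C\kappa R\Lambda$. There are dictionaries, constructed without knowledge of $\phi$, for which Theorem~\ref{thm:dict} holds with the following values.
\begin{enumerate}
\item[(a)] $\cost=\sqrt{C\,\Eind}+C^{1/3}\vartheta$.
\item[(b)] If $|\chi_\phi|\le B$ almost surely for some $\phi$ and a known $B$, then
\[
\cost=e^B\sqrt C\Big(\sqrt{\E\big(\E[\chi_\phi|w]\big)^2}+B\sqrt{d/N}+\vartheta\Big).
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:dict}. Part (b) shows that bounded rating noise averages out even when the rating scale is unknown.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $R,C\ge4$ and $\varepsilon\ge0$, and let $D\ge12$ and $N\ge1$ be integers. For all sufficiently small $\beta>0$ and each item below, there is a family of instances with the stated property. Its members have deterministic ratings and share known $\nu_0,\piref,\pidata,\cR$, with $|\Pi|\le2^D$ and $C^{\max}\le C$. The output $\hat\pi$ of any algorithm obeys the stated bound on some member, with probability at least $1/8$.
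\begin{enumerate}
\item[(a)] Every member has $\Eord\le\varepsilon^2$, and
\[
\Gap(\hat\pi)\gtrsim\min\Big\{1,\ \sqrt{C\kappa D/N},\ \sqrt C\varepsilon+R\sqrt{CD/N}+(C\kappa/N)^{1/3}\Big\}.
\]
The same holds with $\Eind$ in place of $\Eord$ when individual ratings are observed.
\item[(b)] Every member has $\Err\le\varepsilon^2$, and the bound in (a) holds without the term $(C\kappa/N)^{1/3}$.
\item[(c)] Every member has $\Eind=0$, ratings are observed only through their gaps, and $\Gap(\hat\pi)\gtrsim\min\{1,\sqrt{C\kappa D/N}\}$.
\item[(d)] Every member has either $\Eord=0$ or $\Err\le RD/N$, and $\Gap(\hat\pi)\gtrsim\min\{1,\sqrt{C\kappa D/(RN)}\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\paragraph{Optimality.} Take $\delta=1/10$. Parts (a) and (b) match the two cases of Theorem~\ref{thm:main}(i) up to constants whenever the rate is at most one. Corollary~\ref{cor:ind}(a) is tight up to the factor $(R\Lambda)^{1/3}$ in one term.

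\paragraph{Individual ratings versus gaps.} Suppose $\Eind=0$ and $D$ is large enough. By (c), gaps require $\Omega(Ce^RD/\epsilon^2)$ pairs for a small suboptimality $\epsilon$. By Corollary~\ref{cor:ind}(a), individual ratings require only $O(CR^2D/\epsilon^2)$.

\paragraph{The roles of $\Phi$ and $\bar E$.} In (d), take $D=\lceil R^2\rceil$ and $N=\lceil C\kappa D/R\rceil$, and let $R\to\infty$. The lower bound stays of constant order, while $R\sqrt{CD/N}+\theta\to0$. Hence no algorithm satisfies Theorem~\ref{thm:main}(a) with $u^2$ in place of $\Phi(u)$. Nor can an algorithm attain the bounds for both kinds of targets at once without information about $\Err$.

\section{Related Work}\label{sec:related}

The closest work is \cite{viano}, whose setting we adopt. Graded preference feedback is also studied in \cite{liu,afsharrad}, and \cite{xia} corrects biased AI preferences with human ones. To our knowledge, these works do not give minimax policy guarantees under an unknown monotone distortion of the ratings.

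Using order information and isotonic regression to remove a complexity factor is an idea of Xu et al.~\cite{xu}. They study smooth regression with a ranking of the sample and $m$ real-valued labels, and obtain a squared-error term $m^{-2/3}$ together with a fallback guarantee. Their upper and lower bounds differ for imperfect rankings. Isotonic calibration of scores is standard~\cite{ze}. Cube-root risk bounds, and the comparison with the isotonic projection of the true means, appear in \cite{zhang,cgs}. Our problem requires bounds on the log-odds scale. Converting a bound on probabilities would multiply the squared approximation error by order $e^{2R}$, which Lemma~\ref{lem:bias} avoids.

Likelihood confidence sets and pessimism relative to a baseline policy are used in \cite{zhu,zhan}, and \cite{huang} obtains single-policy guarantees by $\chi^2$ regularization. Fast rates for KL-regularized objectives are due to \cite{zhao1,zhao2}. The latter uses a class-dependent single-policy coefficient that is not comparable with $C^\star$. We claim no novelty for the ranking-only branch of Theorem~\ref{thm:main} or for the conversion behind (iii).

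D-RDPO follows the construction of estimators from antisymmetric tests \cite{bbs,baraud}, with code-length penalties as in \cite{bc}. Its statistic $T$ is designed for the log-odds scale. The lower bounds use Assouad's method~\cite{tsybakov} and Wyner's soft-covering argument~\cite{wyner}.

\section{Conclusions}\label{sec:concl}

Ratings need not be on the reward scale to accelerate alignment. Their order removes the product of $e^R$ and the class complexity, at a calibration cost that we determined up to constants.

Our results are statistical. We report no experiments, and we do not claim that Steps 2 and 3 or the dictionary search are computationally efficient. The lower bounds use small $\beta$ and a reference policy different from $\pidata$, as \cite[Theorem 4.3]{viano} permits. They do not exclude better rates when $\piref=\pidata$.

\begin{thebibliography}{99}
\bibitem{viano} L. Viano, R. Zhou, Y. Sun, M. Namazifar, V. Cevher, S. Sabach, M. Ghavamzadeh. Direct preference optimization with rating information: Practical algorithms and provable gains. arXiv:2602.00603, 2026.
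\bibitem{dpo} R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
\bibitem{liu} S. Liu, Y. Pan, G. Chen, X. Li. Reward modeling with ordinal feedback: Wisdom of the crowd. arXiv:2411.12843, 2024.
\bibitem{afsharrad} A. Afsharrad, R. Zhou, L. Viano, S. Lall, M. Ghavamzadeh. Beyond binary preferences: A principled framework for reward modeling with ordinal feedback. arXiv:2603.02232, 2026.
\bibitem{xia} X. Xia, Z. Xia, L. Zhang, Z. Cai. A statistical framework for alignment with biased AI feedback. arXiv:2602.08259, 2026.
\bibitem{xu} Y. Xu, S. Balakrishnan, A. Singh, A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. arXiv:1806.03286, 2018.
\bibitem{ze} B. Zadrozny, C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. KDD, 2002.
\bibitem{zhang} C.-H. Zhang. Risk bounds in isotonic regression. Annals of Statistics, 2002.
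\bibitem{cgs} S. Chatterjee, A. Guntuboyina, B. Sen. On risk bounds in isotonic and other shape restricted regression problems. Annals of Statistics, 2015.
\bibitem{zhu} B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML, 2023.
\bibitem{zhan} W. Zhan, M. Uehara, N. Kallus, J. Lee, W. Sun. Provable offline preference-based reinforcement learning. ICLR, 2024.
\bibitem{huang} A. Huang et al. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. ICLR, 2025.
\bibitem{zhao1} H. Zhao, C. Ye, Q. Gu, T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. Preprint, 2024.
\bibitem{zhao2} Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.
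\bibitem{bbs} Y. Baraud, L. Birg\'e, M. Sart. A new method for estimation and model selection: $\rho$-estimation. Inventiones Mathematicae, 2017.
\bibitem{baraud} Y. Baraud. Tests and estimation strategies associated to some loss functions. arXiv:2003.12544, 2020.
\bibitem{bc} A. Barron, T. Cover. Minimum complexity density estimation. IEEE Transactions on Information Theory, 1991.
\bibitem{tsybakov} A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
\bibitem{wyner} A. Wyner. The common information of two dependent random variables. IEEE Transactions on Information Theory, 1975.
\end{thebibliography}

\appendix

\section{Omitted Proofs}

Write $\zeta=R\sqrt{Cd/N}$ and $\Gamma_r=\Delta_r-\fs$, and define
\[
F(u)=\log(1+e^u),\qquad M(f,m)=\frac{\sigma(f)-\sigma(m)}{\sigma'(m)}.
\]
Lemma~\ref{lem:elem} collects the elementary bounds that we use for $F$, $M$ and $\Phi$. Given $\cG$, the labels are independent Bernoulli variables with means $p_i=\sigma(\fs_i)$. Note that $|\cR|e^{-d}=e^{-\ell}=\delta/16$.

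\subsection{Proof of Theorem~\ref{thm:main} (C-RDPO guarantees)}\label{app:main}

By Lemma~\ref{lem:reduction} below, it suffices to show that $\|y-\fs\|_C\lesssim\cost+\zeta$ with probability at least $1-11\delta/16$.

(a) Choose a nondecreasing $\psi$ with $\E\Phi(\psi(g)-\fs)\le\Eord+\kappa\ell/N$. Put $\psi_i=\psi(g_i)$ and $S=\frac1N\sum_i\Phi(\psi_i-\fs_i)$. By Lemma~\ref{lem:chernoff}, $S\le2\Eord+3\kappa\ell/N$ except with probability $\delta/16$.

Let $\bar p$ be the isotonic projection of $(p_i)$, and put $\bar y_i=\sigma^{-1}(\bar p_i)$. The projection stays within the range of its input, so $\bar y_i\in[-R,R]$. Lemma~\ref{lem:bias} and the bound $u^2\le3\Phi(u)$ give
\[
\|\bar y-\fs\|_C\le(\sqrt{40}+\sqrt3)\sqrt{CS}\lesssim\sqrt{C\,\Eord}+\theta^{3/2}.
\]
Except with probability $4\delta/16$, Lemma~\ref{lem:noise} with $t=\theta$ gives
\[
\|y-\bar y\|_C\le\theta+16\sqrt{C\kappa\ell/(N\theta)}=17\theta.
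\]
The triangle inequality finishes this case.

(b) Apply Lemma~\ref{lem:ls} with $b_i=\E[g_i|w_i]-\fs_i$. Since $b_i^2\le4R^2$, Lemma~\ref{lem:chernoff} gives $\|b\|_N^2\le2\E b_1^2+4R^2\ell/N$. Hence $\|y-\fs\|_C\le\sqrt C\|y-\fs\|_N\lesssim\cost+\zeta$, except with probability $2\delta/16$. \qed

\begin{lemma}[From targets to policies]\label{lem:reduction}
With probability at least $1-5\delta/16$, simultaneously for all $y\in\mathbb R^N$, Steps 2 and 3 satisfy (i)--(iii) with $\cost=\|y-\fs\|_C$.
\end{lemma}

\begin{proof}
\emph{The set $\cV$.} Fix $r$. The likelihood ratio $e^{\cL(r^\star)-\cL(r)}$ has mean one. Since $F''\ge1/(4\kappa)$ on $[-R,R]$, we also have
\[
\E\big[e^{(\cL(r^\star)-\cL(r))/2}\,\big|\,\cG\big]
=\prod_i\exp\Big(F\big(\tfrac{\Delta_r(w_i)+\fs_i}2\big)-\tfrac{F(\Delta_r(w_i))+F(\fs_i)}2\Big)
\le e^{-N\|\Gamma_r\|_N^2/(32\kappa)}.
\]
Apply Markov's inequality to both quantities and take a union bound. Except with probability $2\delta/16$, all $r\in\cR$ satisfy
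\[
\cL(r^\star)\le\cL(r)+d,\qquad \frac{N\|\Gamma_r\|_N^2}{32\kappa}\le\frac{\cL(r)-\cL(r^\star)}2+d.
\]
Clipping does not increase $|g-\fs|$. Lemma~\ref{lem:chernoff} therefore gives $\|\fs-\mathrm{clip}(g)\|_N^2\le2\bar E+4R^2d/N$, except with probability $\delta/16$.

On these events $r^\star\in\cV$, and every $r\in\cV$ satisfies
\[
\|\Gamma_r\|_N^2\le\min\{48\kappa d/N,\ 8\bar E+16R^2d/N\}.
\]
Put $\eta=\|\Gamma_{\tilde r}\|_C$. Since $r^\star\in\cV$, the choice of $\tilde r$ also gives $\eta\le2\|y-\fs\|_C$. Thus $\eta+\zeta\lesssim\rho$.

\emph{From the sample to the population.} For each $r$, let $\tau_r\ge0$ solve $\tau_r^2=C\,\E(|\Gamma_r|-\tau_r)_+^2$. The solution exists and is unique by continuity and monotonicity, and it is not random. By Lemma~\ref{lem:chernoff}, except with probability $\delta/16$, all $r$ satisfy
\[
\tau_r^2\le2C\|(|\Gamma_r|-\tau_r)_+\|_N^2+8\zeta^2.
\]
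Let $t$ attain the minimum defining $\|\Gamma_r\|_C$. If $t\ge\tau_r$, then $\tau_r\le\|\Gamma_r\|_C$. Otherwise $\sqrt C\|(|\Gamma_r|-\tau_r)_+\|_N\le\|\Gamma_r\|_C$. In both cases
\begin{equation}\label{eq:tau}
\tau_r\le\tfrac32\|\Gamma_r\|_C+3\zeta.
\end{equation}
Let $\E_\pi$ denote expectation over $x\sim\nu_0$, $a\sim\pi$ and $a'\sim\pidata$. We have $|\Gamma_r|\le\tau_r+(|\Gamma_r|-\tau_r)_+$. A change of measure, with Cauchy--Schwarz for the first bound, gives for $\pi\in\Pi$
\begin{equation}\label{eq:com}
\E_\pi|\Gamma_r|\le(1+\sqrt{C^\pi/C})\,\tau_r,\qquad
\E_\pi\Gamma_r^2\le2(1+C^\infty/C)\,\tau_r^2.
\end{equation}

\emph{Part (i).} Each $\pi\in\Pi$ is optimal at every prompt for some reward in $[0,R]$. Comparing it with $\piref$ shows that $\beta\KL(\pi(\cdot|x)\|\piref(\cdot|x))\le R$. So the summands of $\hat G(\pi;r)$ lie in $[-2R,R]$. Their mean is $G(\pi;r)=J_\beta(\pi;r)-\langle\pidata,r\rangle$. By Hoeffding's inequality, $|\hat G-G|\le3\zeta$ on $\Pi\times\cR$, except with probability $2|\cR|^2e^{-2d}\le\delta/16$.

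Let $W(\pi)$ be the inner minimum in Step 3. Taking $r=r^\star$ gives
\[
W(\piout)\le G(\piout;r^\star)+3\zeta+3\eta.
\]
We have $G(\pi^\star;r)-G(\pi^\star;r^\star)=\E_{\pi^\star}\Gamma_r$. If $C^\star\le C$, then \eqref{eq:tau} and \eqref{eq:com} give, for every $r$,
\[
\hat G(\pi^\star;r)\ge G(\pi^\star;r^\star)-9\zeta-3\|\Gamma_r\|_C
\ge G(\pi^\star;r^\star)-9\zeta-3\eta-3\|\Delta_r-\Delta_{\tilde r}\|_C.
\]
Hence $W(\pi^\star)\ge G(\pi^\star;r^\star)-9\zeta-3\eta$. Since $W(\piout)\ge W(\pi^\star)$, we obtain $\Gap(\piout)\le12\zeta+6\eta$.

\emph{Parts (ii) and (iii).} For $r\in\cR$, put $b(x,a)=\E_{a'\sim\pidata}\Gamma_r(x,a,a')$ and
\[
K=\E_x\sum_a(\pi_r-\pi^\star)(a|x)\log\frac{\pi_r(a|x)}{\pi^\star(a|x)}.
\]
This is the sum of the two KL divergences between the policies. The functions $b$ and $\beta\log(\pi_r/\pi^\star)$ differ by a function of $x$, so
\begin{equation}\label{eq:jeff}
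\Gap(\pi_r)\le\beta K=\langle\pi_r-\pi^\star,b\rangle.
\end{equation}
Take $r=\tilde r$. Part (ii) follows from \eqref{eq:tau} and the first bound in \eqref{eq:com}. For (iii), the inequality $(u-v)^2\le(u+v)(u-v)\log(u/v)$ and Cauchy--Schwarz give
\[
\beta K\le\sqrt{K\,\langle\pi_r+\pi^\star,b^2\rangle}.
\]
Thus $\beta K\le\langle\pi_r+\pi^\star,b^2\rangle/\beta$. Jensen's inequality, \eqref{eq:tau} and the second bound in \eqref{eq:com} finish the proof.
\end{proof}

The next two lemmas use $\psi$, $\bar p$ and $\bar y$ from the proof of part (a), with the sample in sorted order.

\begin{lemma}[Approximation error in log-odds]\label{lem:bias}
We have $\sum_i(\bar y_i-\psi_i)^2\le40\sum_i\Phi(\psi_i-\fs_i)$.
\end{lemma}

\begin{proof}
Fix $m\in(-R,R)$. By Lemma~\ref{lem:iso}, the sum of $p_i-\sigma(m)$ over any initial segment of $\{i:\bar y_i>m\}$ is nonnegative. The weights $(1+m-\psi_i)\one\{\psi_i<m\}$ are nonnegative and nonincreasing in $i$. Summation by parts gives
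\[
\sum_i\one\{\psi_i<m<\bar y_i\}\,(1+m-\psi_i)\,M(\fs_i,m)\ge0.
\]
Put $s_i=(\bar y_i-\psi_i)_+$. Integrating over $m$ yields $\sum_iI_i\ge0$, where
\[
I_i=\int_0^{s_i}(1+u)\,M(\fs_i,\psi_i+u)\,du.
\]
We bound $I_i$ in two ways. First let $c=e^{|\fs_i-\psi_i|}-1$, so that $M(\fs_i,\psi_i+u)\le ce^{-u}-(1-e^{-u})$. We have $(1+u)(1-e^{-u})\ge u$ and $\int_0^s(1+u)e^{-u}du\le\min\{s,2\}$. Therefore
\[
I_i+\frac{s_i^2}4\le c\min\{s_i,2\}-\frac{s_i^2}4\le\min\{c^2,2c\}\le\frac{3c^2}{1+c}
=3\big(e^{\fs_i-\psi_i}+e^{\psi_i-\fs_i}-2\big).
\]
Second, $M(\fs_i,\psi_i+u)\le1+\kappa e^{-u}$ and $s_i\le2R$. Therefore
\[
I_i+s_i^2/4\le2R+3R^2+2\kappa\le5\kappa.
\]
Together these give $I_i+s_i^2/4\le5\Phi(\psi_i-\fs_i)$, and summing yields $\sum_is_i^2\le20\sum_i\Phi(\psi_i-\fs_i)$. Negating all log-odds and reversing the order gives the same bound for the negative parts.
\end{proof}

\begin{lemma}[Estimation error in log-odds]\label{lem:noise}
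For each $t>0$, with probability at least $1-4e^{-\ell}$,
\[
\sum_i(|y_i-\bar y_i|-t)_+^2\le256\kappa\ell/t.
\]
\end{lemma}

\begin{proof}
Condition on $\cG$. We may assume $t<2R$, since otherwise the left side is zero. Let $\Omega=\{(u,v)\in(-R,R)^2:v-u>t\}$ and $I(u,v)=\{i:\bar y_i<u,\ y_i>v\}$. Computing the area of a triangle for each $i$ gives
\begin{equation}\label{eq:layer}
\sum_i(y_i-\bar y_i-t)_+^2=2\iint_\Omega|I(u,v)|\,du\,dv.
\end{equation}
Fix $(u,v)\in\Omega$ and put $s=v-u$. Write $\{i:\bar y_i<u\}=\{1,\dots,l\}$, where $l$ is determined by $\cG$. Define
\[
Z_{u,v}=\max_{1\le k\le l+1}\ \sum_{i=k}^l\big[sz_i-\log(1+p_i(e^s-1))\big]\ \ge0.
\]
As $k$ decreases, the exponential of the sum is a nonnegative martingale with mean one. The maximal inequality gives $\Pr(Z_{u,v}>c)\le e^{-c}$ for $c\ge0$, so $\E e^{Z_{u,v}/2}\le2$.

If $I=I(u,v)$ is nonempty, it has the form $\{k,\dots,l\}$. It is an initial segment of $\{i:\hat p_i>\sigma(v)\}$ and a final segment of $\{i:\bar p_i<\sigma(u)\}$. Lemma~\ref{lem:iso} gives $\sum_Iz_i\ge|I|\sigma(v)$ and $\sum_Ip_i\le|I|\sigma(u)$. By concavity of the logarithm and Taylor's theorem,
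\[
Z_{u,v}\ge|I|\big(s\sigma(v)-F(v)+F(u)\big)\ge\frac{|I|\,s^2}{8(e^{|u|}+e^{|v|})}.
\]
Thus $|I(u,v)|\le8\,\omega(u,v)Z_{u,v}$, where $\omega(u,v)=(e^{|u|}+e^{|v|})/(v-u)^2$. Moreover,
\[
\iint_\Omega\omega\le2\int_{-R}^Re^{|u|}du\int_t^\infty\frac{ds}{s^2}\le\frac{4\kappa}t.
\]
Hence \eqref{eq:layer} is at most $64\kappa\bar Z/t$, where $\bar Z$ is the $\omega$-weighted average of $Z_{u,v}$ over $\Omega$. Jensen's inequality gives $\E e^{\bar Z/2}\le2$. So $\bar Z\le2\ell$ except with probability $2e^{-\ell}$. The negative parts are handled by replacing $z$ with $1-z$ and reversing the order.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:dict} and Corollary~\ref{cor:ind} (D-RDPO guarantees)}\label{app:dict}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Condition on $\cG$, and let $h$ attain the minimum defining $\cost$. Put $H=26\lambda NA(h)+2L(h)+\ell$ and
\[
Q(h')=\frac1N\sum_i(h_i-h'_i)^2\,\one\{|h_i-h'_i|>4\max(t_h,t_{h'})\}.
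\]
On the indices counted here, $|h_i-\fs_i|>|h_i-h_i'|/4$ implies $|h_i-\fs_i|>t_h$. Multiply the moment bounds of Lemma~\ref{lem:test} over these indices, and apply Markov's inequality at level $e^{-L(h')-\ell}$. By a union bound, except with probability $e^{-\ell}$,
\[
U(h,h')\le H-\lambda NQ(h')/8-L(h')\qquad\text{for all }h'\in\cH.
\]
In particular $\max_{h'}U(h,h')\le H$, so the choice of $y$ gives $U(y,h)\le H$. Since $U$ is antisymmetric, $U(h,y)\ge-H$. It follows that
\[
\lambda NQ(y)/8+L(y)\le2H.
\]
Therefore $CQ(y)+t_y^2\lesssim C\kappa H/N\lesssim CA(h)+t_h^2$. By the definition of the norm,
\[
\|y-h\|_C\le4\max(t_h,t_y)+\sqrt{CQ(y)},\qquad
\|h-\fs\|_C\le t_h+\sqrt{3CA(h)}.
\]
Thus $\|y-\fs\|_C\lesssim\cost$, and Lemma~\ref{lem:reduction} applies. The total failure probability is at most $6\delta/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ind}]
For $\alpha\in(0,1]$, let $j=\lceil R/\alpha\rceil\le2R/\alpha$. Let $\cH_\alpha$ consist of the vectors $(\phi(o_i)-\phi(o_i'))_i$ with $\phi$ nondecreasing and valued in $\{0,R/j,\dots,R\}$. Such a vector is determined by the positions of $j$ thresholds among $2N$ ratings. Hence $|\cH_\alpha|\le(2N+1)^j\le e^{j\Lambda}$, and we may take $L\equiv4j\Lambda$. Then
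\[
4C\vartheta^3/\alpha\le t_h^2\le10C\vartheta^3/\alpha.
\]
Rounding any admissible $\phi$ down to the grid gives $h\in\cH_\alpha$ with $|h_i-\fs_i-\chi_{\phi,i}|\le\alpha$ for all $i$.

(a) Use $\cH_\alpha$ with $\alpha=C^{1/3}\vartheta\le1$, so that $2\alpha\le t_h\le4\alpha$. Choose $\phi$ with $\E\Phi(\chi_\phi)\le\Eind+\kappa\ell/N$, and round it to $h$. If $|h_i-\fs_i|>t_h$, then $|\chi_{\phi,i}|>\alpha$, and so
\[
|h_i-\fs_i|\le\min\{2|\chi_{\phi,i}|,\ |\chi_{\phi,i}|+1\}.
\]
Lemmas~\ref{lem:elem} and~\ref{lem:chernoff} give $A(h)\le11(2\Eind+3\kappa\ell/N)$, except with probability $\delta/16$. Since $C\kappa\ell/N\le t_h^2$, the claim follows.

(b) Take $\alpha=\vartheta$. For each $h\in\cH_\alpha$, let $f^h$ be a least-squares fit to $h$ from $\{\Delta_r:r\in\cR\}$. Let $h^B_i$ be the projection of $f^h_i$ onto $[h_i-B-1,h_i+B+1]$. It lies between $f_i^h$ and $h_i$, hence in $[-R,R]$. Use the list of these vectors $h^B$ with the same code lengths, so that $t_{h^B}\le4\sqrt C\vartheta$.

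Let $h$ be the rounding of the given $\phi$. Each interval above contains $\fs_i$. Therefore $|h_i^B-\fs_i|\le\min\{|f_i^h-\fs_i|,\,2B+2\}$, and
\[
A(h^B)\le e^{2B+2}\|f^h-\fs\|_N^2.
\]
Apply Lemma~\ref{lem:ls} to $h$, with noise $\xi_i=\chi_{\phi,i}-\E[\chi_{\phi,i}|w_i]$. Its variance proxy is $B^2$ by Hoeffding's lemma. Together with Lemma~\ref{lem:chernoff}, this gives
\[
\|f^h-\fs\|_N\lesssim\vartheta+\sqrt{\E(\E[\chi_\phi|w])^2}+B\sqrt{d/N},
\]
except with probability $2\delta/16$. In both parts the total failure probability is at most $8\delta/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (lower bounds)}\label{app:lower}

\paragraph{A common construction.} The responses are $0$ and $1$. Prompts $1,\dots,k$ have mass $q/k$ each. One further prompt has mass $1-q$, and there both $\piref$ and $\pidata$ always choose response $0$. For $x\le k$, set
\[
\pidata(1|x)=2q/C\le1/2,\qquad\piref(1|x)=\sigma(-m_x/\beta).
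\]
Then $C^{\max}\le1+C/2\le C$. Response $0$ has reward zero and, unless stated otherwise, rating zero. For $s\in\{\pm1\}^k$, let $r_s(x,1)=m_x+s_xt$, so that $\pi_{r_s}(1|x)=\sigma(s_xt/\beta)$. We take $\beta\le t$. A construction with $t=0$ contributes a zero bound and is not needed.

Decode $\hat s_x=1$ if $\hat\pi(1|x)>1/2$, and $\hat s_x=-1$ otherwise. If $\hat s_x\ne s_x$, the suboptimality conditional on prompt $x$ is at least
\begin{equation}\label{eq:wrong}
\beta\,\KL\big(\mathrm{Bern}(1/2)\,\|\,\mathrm{Bern}(\sigma(t/\beta))\big)=\beta\log\cosh\frac t{2\beta}\ge t\log\cosh\frac12\ge\frac t9.
\end{equation}
Here we used that $u^{-1}\log\cosh u$ is increasing.

Suppose that changing one coordinate of $s$ changes the law of the data by at most $1/2$ in total variation. For uniform $s$, each coordinate is then decoded incorrectly with probability at least $1/4$. So for some $s$, with probability at least $1/8$, at least $k/8$ coordinates are wrong. On that event
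\begin{equation}\label{eq:assouad}
\Gap(\hat\pi)\ge qt/72.
\end{equation}
The total variation condition holds under the following hypothesis.
\begin{quote}
$(\ast)$ We have $q=1$, all $m_x\pm t$ lie in $[R-1,R]$, the observed rating information does not depend on $s$, and $t\le\frac17\sqrt{C\kappa k/N}$.
\end{quote}
Indeed, a given pair compares the two responses at $x$ with probability at most $4/(Ck)$. Since $F''\le e/\kappa$ on $[R-1,R]$, such a pair contributes KL divergence at most $2et^2/\kappa$. The total is at most $8e/49<1/2$, and Pinsker's inequality applies.

\paragraph{Parts (a) and (b).} Write $\Xi=\min\{1,\sqrt{C\kappa D/N}\}$. We use three families.

\emph{Inaccurate ratings.} Take $q=1$, $k=D$, $m_x=\hat r(x,1)=R-1/2$ and $t=\frac17\min\{\Xi,\sqrt C\varepsilon\}$. Then $(\ast)$ holds. Using the identity as the rescaling, each of $\Err$, $\Eord$ and $\Eind$ is at most $8t^2/C\le\varepsilon^2$. The bound \eqref{eq:assouad} is of order $\min\{\Xi,\sqrt C\varepsilon\}$.

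\emph{Unobserved responses.} Take $k=D$, $m_x=t=R/2$, $\hat r=r_s$ and $q=\frac13\min\{1,\sqrt{CD/N}\}$. All three errors vanish. The data depend on $s_x$ only if response $1$ appears at prompt $x$, which has probability at most $4Nq^2/(CD)\le4/9$. So \eqref{eq:assouad} gives at least a constant times $\min\{1,R\sqrt{CD/N}\}$.

\emph{Unknown scale.} Let $\omega=(C\kappa/N)^{1/3}$ and take
\[
q=1,\quad k=\min\{D,\lceil1/\omega\rceil\},\quad
m_x=\hat r(x,1)=R-1+\frac{x-1/2}k,\quad
t=\frac17\min\Big\{\frac1k,\sqrt{\omega^3k}\Big\}.
\]
Again $(\ast)$ holds. For every $s$, the values $m_x+s_xt$ are positive and increase with $x$, so $\Eord=\Eind=0$. We have $1/k\ge\frac12\min\{1,\omega\}$ and $\sqrt{\omega^3k}\ge\min\{\sqrt{\omega^3D},\omega\}$. Hence $t\gtrsim\min\{\Xi,\omega\}$.

For nonnegative numbers, $\min\{\Xi,\sum_jb_j\}\le\sum_j\min\{\Xi,b_j\}$. Choosing the hardest of the three families proves (a), and choosing the harder of the first two proves (b).

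\paragraph{Part (c).} Take $q=1$, $k=D$, $m_x=R-1/2$ and $t=\Xi/7$. Use the ratings
\[
\hat r_s(x,0)=(1+s_x)R/8,\qquad\hat r_s(x,1)=\hat r_s(x,0)+R/2.
\]
Their gaps do not depend on $s$, so $(\ast)$ holds. Choose a nondecreasing $\phi$ that vanishes on $[0,R/4]$ and has $\phi(R/2)=R-1/2-t$ and $\phi(3R/4)=R-1/2+t$. Then $r_s=\phi\circ\hat r_s$, so $\Eind=0$. Now apply \eqref{eq:assouad}.

\paragraph{Part (d).} Use the same prompts and policies, with $k$ large and
\[
m_x=R-\tfrac12,\qquad t=\tfrac12,\qquad\hat r(x,1)=R,\qquad q=\tfrac1{25}\min\big\{1,\sqrt{C\kappa D/(RN)}\big\}.
\]
The reward class is different. It contains $r_0$ with $r_0(x,1)=R-1$, for which $\Eord=0$. Put $\gamma=\sigma(1-R)\le e/\kappa$, and define $\upsilon\in(0,2\gamma]$ by
\begin{equation}\label{eq:match}
\upsilon/2+(1-\upsilon)\sigma(-R)=\gamma.
\end{equation}
The class also contains $2^{D-1}$ randomly drawn rewards $r_j$. Independently over $(j,x)$, we let $r_j(x,1)=0$ with probability $\upsilon$, and $r_j(x,1)=R$ otherwise. Let $P_j$ be the law of the data under $r_j$, and let $\bar P$ be the average of $P_j$ over $j\ge1$.

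Let $n$ count the pairs containing both responses, and let $n_0$ count those in which response $1$ loses. Under $P_0$,
\[
\E[Rn_0+2\gamma n]\le(R+2)\gamma\cdot4Nq^2/C\le D/32.
\]
Call the data \emph{typical} if $Rn_0+2\gamma n\le D/4$ and these $n$ pairs have distinct prompts. This has $P_0$-probability at least $7/8-o(1)$ as $k\to\infty$.

Fix typical data. Over the draw of the class, the likelihood ratios $dP_j/dP_0$ for $j\ge1$ are i.i.d. They have mean one by \eqref{eq:match}, and they are bounded by
\[
(2\gamma)^{-n_0}(1-\gamma)^{-n}\le e^{Rn_0+2\gamma n}\le e^{D/4}.
\]
Their average has standard deviation at most $(e^{D/4}2^{1-D})^{1/2}\le1/8$. Since $\mathrm{TV}(P_0,\bar P)=\E_{P_0}(1-d\bar P/dP_0)_+$, the expected total variation is at most $1/4+o(1)$.

By Markov's inequality and the law of large numbers, for large $k$ we can fix a class with two properties. First, $\mathrm{TV}(P_0,\bar P)\le1/2$. Second, for each $j\ge1$, the fraction of prompts with $r_j(x,1)=0$ is at most $2\upsilon\le1/4$. Under each such $r_j$,
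\[
\Err\le2\upsilon R^2\cdot4q^2/C\le RD/N.
\]
Let $\mathcal E$ be the event that $\hat s_x=1$ for at least $k/2$ prompts. On $\mathcal E$, the bound \eqref{eq:wrong} applies to at least $k/2$ prompts under $r_0$. Off $\mathcal E$, it applies to at least $k/4$ prompts under every $r_j$ with $j\ge1$. Since $P_0(\mathcal E)+\bar P(\mathcal E^c)\ge1/2$, some member has $\Gap(\hat\pi)\ge q/72$ with probability at least $1/4$. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:elem}
The following bounds hold.
\begin{enumerate}
\item $e^{-|u|}/4\le F''(u)\le e^{-|u|}$, and $M(f,m)\le\min\{e^{f-m}-1,\ 1+e^{-m}\}$.
\item $\Phi(u)\le u^2e^{|u|}$ for all $u$, and $u^2\le3\Phi(u)$ for $|u|\le2R$.
\item If $|v|\le\min\{2|u|,|u|+1\}$, then $\Phi(v)\le11\Phi(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F''(u)=1/(2+e^u+e^{-u})$. With $q=\sigma(m)$,
\[
M(f,m)=\frac{e^{f-m}-1}{1-q+qe^{f-m}}\le\frac1q=1+e^{-m}.
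\]
The denominator is at least one when the numerator is positive, and at most one otherwise. This proves item 1. For the other items, use
\[
u^2\le e^u+e^{-u}-2=e^{|u|}(1-e^{-|u|})^2,
\]
together with $4R^2\le3\kappa$, $1-e^{-2|u|}\le2(1-e^{-|u|})$ and $4e\le11$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $\bar X$ be the mean of $N$ i.i.d.\ copies of $X\in[0,b]$, and let $c>0$. Each of the inequalities $\bar X\le2\E X+bc/N$ and $\E X\le2\bar X+2bc/N$ fails with probability at most $e^{-c}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Apply Markov's inequality to $e^{\pm N\bar X/b}$.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $\hat v$ be the Euclidean projection of $v$ onto the nondecreasing sequences, and let $c\in\mathbb R$. The sum of $v_i-c$ is nonnegative over every initial segment of $\{i:\hat v_i>c\}$, and nonpositive over every final segment of $\{i:\hat v_i<c\}$.
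\end{lemma}

\begin{proof}
Lowering $\hat v$ slightly on such an initial segment $I$ preserves monotonicity. Optimality therefore gives $\sum_Iv_i\ge\sum_I\hat v_i\ge c|I|$. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $v=\fs+b+\xi$, where $b$ is any random vector. Suppose that, given $w_1,\dots,w_N$, the $\xi_i$ are independent, centered and sub-Gaussian with variance proxy $\mathbb V$. Except with probability $\delta/16$, every minimizer $r\in\cR$ of $\|\Delta_r-v\|_N$ satisfies
\[
\|\Gamma_r\|_N\le2\|b\|_N+2\sqrt{2\mathbb Vd/N}.
\]
\end{lemma}

\begin{proof}
Comparison with $r^\star$ gives $\|\Gamma_r\|_N^2\le\frac2N\sum_i(b_i+\xi_i)\Gamma_r(w_i)$. The sub-Gaussian tail bound and a union bound give $\frac1N\sum_i\xi_i\Gamma_r(w_i)\le\sqrt{2\mathbb Vd/N}\,\|\Gamma_r\|_N$ for all $r$. Apply Cauchy--Schwarz to the term with $b$.
\end{proof}

\begin{lemma}[A test on the log-odds scale]\label{lem:test}
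Let $u,v,f\in[-R,R]$ and $z\sim\mathrm{Bern}(\sigma(f))$. Put $s=|v-u|$, $c=|f-u|$ and $T=T(u,v;z)$. Then
\[
\log\E e^{\lambda T}\le\lambda\big(-s^2/8+26\,\Phi(c)\,\one\{c>s/4\}\big).
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. By the symmetry $(u,v,f,z)\mapsto(-u,-v,-f,1-z)$, we may assume $v>u$. Put $m=(u+v)/2$, $q=\sigma(m)$ and $Y=(z-q)/(q(1-q))$. Then $T=s(1+s)Y$ and $\E Y=M(f,m)$. Since $|m|\le R-s/2$,
\[
|Y|\le1+e^{|m|}\le2\kappa e^{-s/2},\qquad \E|Y|=2+(1-2q)\E Y\le2+|\E Y|.
\]
Using $(1+s)^2e^{-s/2}\le4$, we obtain $|T|\le8\kappa$ and $\E T^2\le16\kappa s^2+8\kappa|\E T|$. In particular $\lambda|T|\le1$, so $e^{\lambda T}\le1+\lambda T+\lambda^2T^2$. Hence
\begin{equation}\label{eq:mgf}
\lambda^{-1}\log\E e^{\lambda T}\le\E T+|\E T|/32+s^2/16.
\end{equation}
Lemma~\ref{lem:elem} gives $\E T\le s(1+s)(e^{c-s/2}-1)$.

If $c\le s/4$, then
\[
\E T\le-s(1+s)(1-e^{-s/4})\le-\frac{s^2(1+s)}{4+s}\le-\frac{s^2}4.
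\]
So the right side of \eqref{eq:mgf} is at most $-s^2/8$.

If $c>s/4$, then $s(1+s)e^{-s/2}\le\min\{4,2s\}\le8\min\{1,c\}\le16(1-e^{-c})$. Hence
\[
\E T\le s(1+s)e^{-s/2}(e^c-1)\le16(e^c+e^{-c}-2).
\]
Together with $\E T\le8\kappa$, this gives $\E T+|\E T|/32\le17\Phi(c)$. Finally,
\[
s^2/16\le-s^2/8+3c^2\le-s^2/8+9\Phi(c).
\]
Substituting both bounds into \eqref{eq:mgf} completes the proof.
\end{proof}

\end{document}
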